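# The Group Suppression Protocol Is Scalable for Any Number of Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

Group suppression is a peer-to-peer protocol for networks whose peers leave as soon as they have the file. Bilgen and Wagner introduced it and proved it stable for a file of two pieces. Stability alone allows the download time to grow without bound as the arrival rate increases. We prove that this does not happen under the original, centralized protocol. For any fixed number of pieces $k\ge2$ and any fixed positive upload rates, the network is stable at every arrival rate, and its steady-state mean sojourn time is bounded uniformly in the arrival rate. Once the arrival rate is large enough, the bound can be taken independent of the seed's rate. In that regime, except with exponentially small steady-state probability, the population and the number of copies of every piece are all of the order of the arrival rate. The constants depend on $k$ and are not explicit. The main step is to show that, in a limiting system, a rare piece multiplies under random useful piece selection however the other pieces are distributed.

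**Index Terms:** peer-to-peer, group suppression, scalability, sojourn time, missing piece, Lyapunov function.

## I. Introduction

The appeal of peer-to-peer file sharing is that each new user brings upload capacity along with demand. One therefore hopes that a single seed can serve any arrival rate without a loss in download time. Hajek and Zhu [2] showed that this hope can fail when peers are *non-persistent*, that is, when they depart on completing the file. With random contacts and random useful piece selection, the network is unstable whenever the arrival rate $\lambda$ exceeds the seed's rate $U_s$. The cause is the *one club*, a growing set of peers who all lack the same single piece.

Bilgen and Wagner [1] proposed the *group suppression protocol* as a remedy. Members of the most populous group of identical peers withhold their uploads from peers that hold no more pieces than they do, and the seed serves the most deprived peers. The main theorem of [1] states that the network is stable for all rates when the file has $k=2$ pieces. Stability for larger $k$ is conjectured there, and is listed as open in [4], [5].

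We study a stronger property. Call a protocol *scalable* if its steady-state mean sojourn time is bounded uniformly in $\lambda$ when the other parameters are fixed. We prove that group suppression is scalable for every $k\ge2$. This contains the theorem and the conjecture of [1]. To our knowledge, no bound uniform in $\lambda$ was known for this protocol even when $k=2$. We also prove that, for large $\lambda$, the missing piece syndrome has exponentially small steady-state probability.

A heuristic calculation shows why scalability needs more than a stability argument. Let peers upload at unit rate, and suppose that a one club of size $N$ is being suppressed. When $k\ge3$, newcomers can still join the club by trading among themselves. About $\sqrt{\lambda N}$ of them are in transit at a time, and each needs about $\sqrt{N/\lambda}$ time units. A newcomer who gets the rare piece from the seed releases club members during that time. This alone suggests stability, but the resulting departures match the arrivals only when $N$ is of order $\lambda^3/U_s^2$.

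To obtain $N=O(\lambda)$, the rare piece must multiply among the newcomers without help from the seed. Nothing in the protocol favors that piece, and it competes with all the others at every upload. We show that it multiplies nonetheless, and we turn this fact into a potential function.

Section II gives the model, the Main Theorem and an outline of its proof. Section III describes the spread of a rare piece. Section IV concludes, and the proofs are in the Appendix.

### A. Other Related Work

Zhu and Hajek [3] showed that stability is restored if peers stay long enough after completion to upload one piece on average. Massoulié and Vojnović [7] analyzed mean-field equations for a model in which peers arrive holding a piece. Norros *et al.* [8] and Oğuz *et al.* [6] studied protocols in which a peer samples several others and may decline a useful piece.

The closest results on sojourn time concern other protocols. Reddyvari *et al.* [4] proved that *mode suppression*, which blocks transfers of the most frequent pieces, is stable and scalable. Khan *et al.* [5] proved the same for a probabilistic version combined with rarest-first selection, under an additional assumption for scalability. Their bound is polynomial in $k$, which we do not claim for ours. Both protocols use piece frequencies to decide what may be sent, and both analyses track the differences between those frequencies. Group suppression never consults piece frequencies, and every upload it permits carries a uniformly chosen useful piece.

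Several of our tools are borrowed. The view of the holders of a rare piece as a branching population comes from [2]. A potential that combines the number of missing pieces with a penalty on rare pieces appears in [6]. The passage from long-run growth to a pointwise drift inequality is the average Lyapunov function method of Hofbauer [9] and Hutson [10]; see [11] and [12] for structured and stochastic populations. The exponential tail estimate follows the drift method of [15].

## II. Problem Setup and Main Theorem

We use the model and protocol of [1] without change. The file has pieces $[k]=\{1,\dots,k\}$. The *profile* of a peer is the set $S\subsetneq[k]$ of pieces it holds. The state is $\boldsymbol n=(n_S)$, where $n_S$ counts the peers with profile $S$. Write
$$N=\sum_S n_S,\qquad y_i=\sum_{S\ni i}n_S,\qquad R=\sum_S(k-|S|)\,n_S .$$
The seed is not counted. If one profile is strictly more populous than all the others, its peers form the *largest club*.

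An ordered pair of profiles $(S,T)$ is *active* if $S\not\subseteq T$, except when $S$ is the profile of the largest club and $|T|\le|S|$. The transitions are as follows.

1. Empty peers arrive at rate $\lambda$.
2. For each active pair $(S,T)$, at rate $\mu n_Sn_T/N$, a peer with profile $T$ receives a uniformly chosen piece of $S\setminus T$.
3. If $N>0$, then at rate $U_s$ the seed picks uniformly among the peers with the fewest pieces and gives that peer a uniformly chosen missing piece.

A peer departs when it holds all $k$ pieces.

The chain is non-explosive, since each peer receives at most $k$ pieces. It is also irreducible. The seed can empty the network, and from the empty state it can build any configuration one peer at a time, in decreasing order of profile size.

When the chain is positive recurrent, $\mathbb P$ and $\mathbb E$ refer to its stationary law. By Little's law, the mean sojourn time is $\mathrm{Soj}(\lambda)=\mathbb E[N]/\lambda$.

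**Main Theorem.** *Fix $k\ge2$, $\mu>0$ and $U_s>0$, and let the network use the group suppression protocol.*

*(a) The chain is positive recurrent for every $\lambda>0$, and*
$$\sup_{\lambda>0}\mathrm{Soj}(\lambda)<\infty .$$

*(b) There are constants $C_k$, depending only on $k$, and $\lambda_0$, depending only on $k$ and $U_s/\mu$, such that for all $\lambda\ge\lambda_0\mu$,*
$$\frac{k-U_s/\lambda}{\mu}\le \mathrm{Soj}(\lambda)\le\frac{C_k}{\mu}$$
*and*
$$\mathbb P\left(N>\frac{C_k\lambda}{\mu}\ \text{ or }\ \min_i y_i<\frac{\lambda}{C_k\mu}\right)\le\exp\left(-\frac{\lambda}{C_k\mu}\right).$$

Thus $\mathbb E[N]$ is of exact order $\lambda$ as $\lambda\to\infty$, however slow the seed is.

**Sketch of the proof.** Rescale time so that $\mu=1$, and write $U=U_s$. For a function $V$ of the state, let $\Delta V$ be its increment in a transition and $q$ the rate of that transition. Summing over the transitions out of a state, put
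$$DV=\sum q\,\Delta V,\qquad \bar DV=\sum q\,|\Delta V| .$$
We use the following standard criterion and moment bound.

**Foster–Lyapunov Proposition** [13], [14]. *Consider an irreducible, non-explosive chain on a countable state space, with finitely many transitions out of each state. Let $V,F\ge0$ and a constant $C$ satisfy $DV\le C-F$ everywhere. If $\{F\le C+1\}$ is finite, the chain is positive recurrent. Whenever the chain is positive recurrent, $\mathbb E[F]\le C$.*

For large $\lambda$, our potential function is
$$V=f\,\Gamma+c_3\,g\,\Gamma^2, \tag{1}$$
where
$$f=e^{\theta\sqrt{1+R/\lambda}},\qquad g=e^{-c_2N/\lambda},\qquad \Gamma=1+\sum_{i=1}^k\frac{L\lambda}{Z_i}. \tag{2}$$
Up to a bounded additive term, $Z_i$ is a weighted count of the peers holding piece $i$.

The factor $f$ decreases when uploads are frequent. When they are infrequent, some piece must be rare. If the population is also large compared with $\lambda$, the weights make the corresponding $Z_i$ increase, so $\Gamma$ decreases. The second term of (1) handles states with a rare piece and a moderate population, where arrivals outnumber departures.

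We prove that $DV\le C-c\sqrt V$, with constants depending only on $k$. Bounded values of $\lambda$ are treated with a simpler weight.

## III. The Spread of a Rare Piece

Fix a piece $i$. Put $G=[k]\setminus\{i\}$ and $m=k-1$, and let $\mathcal T$ be the family of proper subsets of $G$. Every peer is of one of three kinds:

- a member of the one club, with profile $G$;
- a *young peer*, with a profile $T\in\mathcal T$;
- a *holder of type* $T\in\mathcal T$, with profile $T\cup\{i\}$.

Let $w_T$ and $x_T$ count young peers and holders of type $T$. We regard $w$ and $x$ as row vectors and write $|\cdot|$ for the sum of coordinates.

For $\varphi\in\mathbb R^{\mathcal T}$, with the convention $\varphi_G=0$, define
$$(A_w\varphi)_T=\sum_{S\in\mathcal T:\,S\not\subseteq T}\frac{w_S}{|S\setminus T|}\sum_{j\in S\setminus T}(\varphi_{T\cup\{j\}}-\varphi_T),$$
$$(B_w\varphi)_T=\sum_{S\in\mathcal T}\frac{w_S\,\varphi_S}{|T\setminus S|+1}.$$
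The matrix $A_w$ describes uploads by young peers, and $B_w$ describes the creation of new holders. Also put
$$P=|w|-w_\emptyset,\qquad J=\sum_{S,T\in\mathcal T:\,S\not\subseteq T}w_Sw_T .$$

Suppose the one club is the largest club, so that it uploads nothing. Ignore the seed and the uploads from holders, other than those that create new holders, and keep $x$ only to first order. Measuring time in units of $N$ and putting $\sigma=\sqrt{\lambda N}$ leads to
$$\dot w=\sigma^2e_\emptyset+wA_w,\qquad \dot x=x(A_w+B_w). \tag{3}$$
We use (3) only to construct weights, so no limit theorem is needed. In (3), $\sigma\ge0$ is a constant. The vector $v=(\sigma,w)$ ranges over the cone $\mathcal K$ of nonzero nonnegative vectors, and $|v|=\sigma+|w|$.

**Lemma 1.** *For any $v(0)\in\mathcal K$, let $x^T$ solve (3) with $x^T(0)=e_T$. Then*
$$\limsup_{t\to\infty}\ \min_{T\in\mathcal T}\frac{|x^T(t)|}{|v(t)|}=\infty .$$

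The lemma does not require $w(t)$ to converge. It rests on a cancellation. A young peer that has been contacted $\nu$ times has had $\nu$ chances to receive piece $i$. If it did receive the piece, it holds at most $\nu$ pieces, so it forwards piece $i$ with probability at least $1/\nu$. This makes the rare piece at least critical. Strict growth comes from the fact that the number of pieces held is bounded while $\nu$ is not.

Call $\varphi:\mathcal K\to[1,\infty)^{\mathcal T}$ a *weight* if it extends smoothly to a neighborhood of $\mathcal K$ and is homogeneous of degree zero. By compactness of $\{v\in\mathcal K:|v|=1\}$, every weight satisfies
$$\varphi_T\le C,\qquad \|\nabla\varphi_T\|\le C/|v|,\qquad \|\nabla^2\varphi_T\|\le C/|v|^2 \tag{4}$$
for some $C$. Define
$$(\mathcal L\varphi)_T=(\sigma^2e_\emptyset+wA_w)\cdot\nabla_w\varphi_T+((A_w+B_w)\varphi)_T .$$
We need weights that satisfy, for all $T$ and all $v$ with $\sigma>0$,
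$$(\mathcal L\varphi)_T\ge\big(\varepsilon|v|-\delta(\sigma+J/\sigma)\big)\varphi_T. \tag{5}$$

**Lemma 2.** *(a) There is $\varepsilon>0$, depending only on $k$, such that for every $\delta>0$ some weight satisfies (5).*

*(b) Let $c_0=m2^{m+1}$. The weight $\varphi_T=1+c_0w_T/|v|$ satisfies (5) with $\varepsilon=1/(1+c_0)$ and $\delta=3c_0+4$.*

Part (a) is used for large $\lambda$, where $\delta$ must be small compared with $\varepsilon$. Part (b) is used for bounded $\lambda$.

## IV. Conclusion

For every fixed number of pieces, the centralized group suppression protocol keeps the mean sojourn time bounded as the arrival rate grows. At high arrival rates every piece has order $\lambda/\mu$ copies with probability exponentially close to one, and the bounds no longer involve the seed's rate.

Two questions remain. Our constant $C_k$ comes from a compactness argument, whereas the simulations in [1] suggest a sojourn time close to $k/\mu$. Also, our proof does not cover the decentralized and BitTorrent variants of [1], in which peers identify the largest club from local information.

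## Appendix

### A. Proof of Lemma 1

The matrix $A_w$ generates a chain on $\mathcal T$ that is killed on reaching $G$. Its jump rate from any state is at most $P$. Let $\ell$ be the rate at which the mass $w$ is killed. Then $\ell\le\min(J,P^2)$, because only nonempty profiles can jump to $G$ when $m\ge2$, and $A_w=0$ when $m=1$. From (3),
$$\frac{d|v|}{dt}=\sigma^2-\ell,\qquad \dot P=Pw_\emptyset-\ell,\qquad \frac{d|x|}{dt}\ge\Big(\frac{|w|}{m}-P\Big)|x|. \tag{6}$$
Solutions therefore exist for all $t\ge0$. Since $d|v|/dt\ge-|v|^2$, we have $\int_0^\infty|v|\,dt=\infty$. By scaling, we may assume $\sigma\in\{0,1\}$.

Let $\Pi(s,t)$ be the substochastic transition matrix generated by $A_{w(\cdot)}$. Let $h$ be the column vector with $h_S=1/(|S|+1)\ge1/m$, and put
$$\beta(t)=\min_T x^T(t)h,\qquad I(s,t)=\int_s^t\beta .$$
The function $\beta$ is continuous and positive, and $|x^T|\ge\beta$ for every $T$.

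Coordinatewise, $x^TB_w\ge\beta w$. Variation of constants gives
$$x^T(t)\ge\int_0^t\beta(t')\,w(t')\Pi(t',t)\,dt',$$
$$w(t')\Pi(t',t)=w(0)\Pi(0,t)+\sigma^2\int_0^{t'}e_\emptyset\Pi(s,t)\,ds .$$
Multiplying by $h$ and exchanging the integrals,
$$\beta(t)\ge I(0,t)\,w(0)\Pi(0,t)h+\sigma^2\int_0^tI(s,t)\,e_\emptyset\Pi(s,t)h\,ds. \tag{7}$$

**Case 1: $\sigma=0$.**

Here (7) gives $\beta\ge I(0,t)|w|/m$. Since $\beta$ is the derivative of $I(0,t)$ and $\int|w|=\infty$, we get $I(0,t)\to\infty$. Hence $\beta/|v|\to\infty$.

**Case 2: $\sigma=1$ and $P/|v|\to0$.**

Fix $b>0$. Eventually $P\le|v|/(2b)$, and then $d|v|/dt\ge3/4$ whenever $|v|\le b$. Hence $|v|\to\infty$. By (6), the logarithmic derivative of $|x^T|/|v|$ is at least $|w|/m-P-1/|v|$, which tends to infinity. The claim follows.

**Case 3: $\sigma=1$ and $\limsup P/|v|>0$.**

By (6), $P$ is either identically zero or always positive, so here it is always positive. Put $\Lambda(s,t)=\int_s^tP$.

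Also by (6), the logarithmic derivative of $P/|v|$ is at least $-P-1/|v|\ge-2|v|$. So there are $\eta>0$ and infinitely many disjoint intervals $[t_1,t_2]$, tending to infinity, such that
$$P\ge\eta|v|\ \text{ on }[t_1,t_2],\qquad \int_{t_1}^{t_2}|v|=1 .$$
Call these intervals *good*. Each has $\Lambda(t_1,t_2)\ge\eta$, so $\Lambda(0,\infty)=\infty$.

*Step 1: one young peer.* Let $X$ be the profile at time $t$ of a peer that is empty at time $s$, evolves according to $A_{w(\cdot)}$, and is absorbed at $G$. We realize it as follows. Contacts from each nonempty $S\in\mathcal T$ form a Poisson process of intensity $w_S(\cdot)$. Each contact carries an independent uniform ordering of $G$. The peer takes the first piece of $S$ that it lacks, if there is one. The number $\nu$ of contacts is Poisson with mean $\Lambda=\Lambda(s,t)$.

A contact never shrinks a profile, and it preserves inclusion between profiles. Indeed, if $X_1\subseteq X_2$ and $j$ is the first piece of $S\setminus X_1$, then either $j\in X_2$ or $j$ is the first piece of $S\setminus X_2$. Deleting a contact can therefore only shrink $X$. Given $\nu$, the contacts are independent and identically distributed. It follows that $\Pr(X\ne G\mid\nu)$ is nonincreasing in $\nu$.

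On $\{X\ne G\}$ we have $|X|+1\le\min(\nu+1,m)$. Two nonincreasing functions of $\nu$ are nonnegatively correlated, so
$$e_\emptyset\Pi(s,t)h\ge\Pr(X\ne G)\;\mathrm E\frac1{\min(\nu+1,m)} .$$
Put $\gamma(\Lambda)=\Pr(\nu>m)/m$. This function is increasing, and $0<\gamma(\Lambda)\le1$ for $\Lambda>0$. The Poisson distribution satisfies
$$\Lambda\,\mathrm E\frac1{\min(\nu+1,m)}=\mathrm E\big[\max(1,\nu/m);\ \nu\ge1\big]\ge1-e^{-\Lambda}+\gamma(\Lambda).$$
Let $p(s,t)=\Pr(X\notin\{\emptyset,G\})$. Then
$$p(s,t)=\Pr(X\ne G)-e^{-\Lambda}\le(1-e^{-\Lambda})\Pr(X\ne G).$$
We conclude that
$$\min(\Lambda,2m)\;e_\emptyset\Pi(s,t)h\ge(1+\gamma(\Lambda))\,p(s,t). \tag{8}$$
For $\Lambda\le2m$ this follows from the last three displays. For $\Lambda>2m$ it follows from $h_S\ge1/m$.

*Step 2: summing over arrival times.* From now on, consider only $t$ with $\Lambda(0,t)\ge2m$. Define
$$\xi(t)=\inf_{0\le s<t}\frac{I(s,t)}{\min(\Lambda(s,t),2m)} .$$
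It is positive and finite, because $\beta$ and $P$ are positive and continuous. Let $p_0(t)$ be the mass of $w(0)\Pi(0,t)$ on nonempty profiles, so that
$$P(t)=p_0(t)+\int_0^tp(s,t)\,ds .$$
By (7) and (8),
$$\beta(t)\ge\xi(t)\Big[2p_0(t)+\int_0^t\big(1+\gamma(\Lambda(s,t))\big)p(s,t)\,ds\Big]. \tag{9}$$

Suppose $P(t)\ge\eta'|v(t)|$ for some $\eta'>0$. For those $s$ with $\Lambda(s,t)\le\log(1+\eta'/2)$,
$$p(s,t)\le1-e^{-\Lambda(s,t)}\le\frac{\eta'}2e^{-\Lambda(s,t)} .$$
Since $\int_0^te^{-\Lambda(s,t)}ds\le w_\emptyset(t)\le|v(t)|$, these $s$ contribute at most half of $P(t)$. So (9) yields
$$\beta(t)\ge(1+\gamma_{\eta'})\,\xi(t)P(t),\qquad \gamma_{\eta'}=\tfrac12\gamma\big(\log(1+\eta'/2)\big)>0. \tag{10}$$
In particular, $\beta(t)>\xi(t)P(t)$ at every $t$ under consideration.

*Step 3: $\xi$ tends to infinity.* Fix $t_1$ and put $\xi_1=\xi(t_1)$. If $\beta\ge\xi_1P$ on $[t_1,t]$, then splitting $I(s,t)$ at $t_1$ shows that $\xi(t)\ge\xi_1$. At a first time $t>t_1$ with $\beta(t)=\xi_1P(t)$, this would contradict $\beta(t)>\xi(t)P(t)$. There is therefore no such time, and $\xi$ is nondecreasing.

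On a good interval $[t_1,t_2]$, (10) now gives $\beta\ge(1+\gamma_\eta)\xi_1P$. For $s\ge t_1$ this implies $I(s,t_2)\ge(1+\gamma_\eta)\xi_1\Lambda(s,t_2)$. For $s<t_1$ it implies
$$I(s,t_2)\ge\xi_1\big[\min(\Lambda(s,t_1),2m)+\Lambda(t_1,t_2)+\gamma_\eta\eta\big].$$
Since $\eta\le1$, both cases give
$$\xi(t_2)\ge\Big(1+\frac{\gamma_\eta\eta}{2m}\Big)\xi(t_1).$$
Hence $\xi\to\infty$. On good intervals $\beta/|v|\ge\eta\xi$, which proves the lemma. ∎

### B. Proof of Lemma 2

*(a)* Run (3) in the clock $d\tau=|v|\,dt$, which tends to infinity. In this clock the equations are smooth near $\mathcal K$. By (6), the logarithmic derivative of $|v|$ lies in $[-1,1]$, and that of $|x|$ is at least $-1$. For the initial point $v$, define
$$\Psi_\tau(v)_T=\frac{|x^T(\tau)|}{|v(\tau)|},\qquad \Theta_\tau(v)=|v|\min_T\Psi_\tau(v)_T .$$
The function $\Psi_\tau$ is smooth, positive and homogeneous of degree $-1$. The flow property gives
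$$\Psi_{\tau+\tau'}(v)_T=\sum_Sx^T_S(\tau)\,\Psi_{\tau'}(v(\tau))_S. \tag{11}$$
Consequently $\Theta_{\tau+\tau'}(v)\ge\Theta_\tau(v)\Theta_{\tau'}(v(\tau))$. Also $\Theta_\tau\ge e^{-2\tau}$.

By Lemma 1, every $v$ has a time $\tau>0$ with $\Theta_\tau(v)>2$. By continuity, homogeneity and compactness, finitely many such times suffice for all of $\mathcal K$. Let $\tau_1$ be the largest of them. Concatenating these times gives
$$\Theta_\tau\ge2^{\tau/\tau_1-1}e^{-2\tau_1}.$$
So there is $\tau_0$ with $\Theta_{\tau_0}\ge2$ on $\mathcal K$.

Differentiating (11) at $\tau=0$ gives $\mathcal L\Psi_{\tau'}=|v|\,\partial_{\tau'}\Psi_{\tau'}$. Thus $\psi=\int_0^{\tau_0}\Psi_\tau\,d\tau$ satisfies
$$(\mathcal L\psi)_T=|v|\Psi_{\tau_0}(v)_T-1\ge1\ge\varepsilon|v|\psi_T ,$$
where $1/\varepsilon=\max_{v,T}|v|\psi_T$ depends only on $k$.

Given $\delta>0$, let $\varphi=(|w|+\sigma/\delta)\psi$. It is positive and homogeneous of degree zero. Since $d|w|/dt\ge-J$,
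$$(\mathcal L\varphi)_T\ge\Big(\varepsilon|v|-\frac{J}{|w|+\sigma/\delta}\Big)\varphi_T\ge\Big(\varepsilon|v|-\frac{\delta J}{\sigma}\Big)\varphi_T .$$
A constant multiple of $\varphi$ is the required weight.

*(b)* By the Cauchy–Schwarz inequality,
$$(B_w\varphi)_T\ge\frac{c_0}{m|v|}\sum_Sw_S^2\ge\frac{2|w|^2}{|v|}\ge2|v|-4\sigma .$$
Next, $(A_w\varphi)_T\ge-|v|-c_0J/\sigma$. Finally, $\|\dot w\|_1\le\sigma^2+2J$, and each partial derivative of $\varphi_T$ is at most $c_0/|v|$ in absolute value. Adding the three contributions,
$$(\mathcal L\varphi)_T\ge|v|-(3c_0+4)(\sigma+J/\sigma).$$
This implies (5), because $1\le\varphi_T\le1+c_0$. ∎

### C. The Drift of the Weighted Count

We return to the Markov chain, with $\mu=1$. Let $r\le N$ be the total rate of uploads by peers, and let $d\le N+U$ be the departure rate. When $N>0$, let $S^*$ be any most populous profile.

**Lemma 3.** *For every piece $i$, $d\le2y_i+U$. If $i\notin S^*$, then no holder of $i$ is in the largest club, and $y_i\le4r$.*

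*Proof.* Each peer sends at rate at most $1$, and receives from other peers at rate at most $1$. If a peer upload causes a departure, its sender or its receiver holds $i$. This gives the first claim.

Let $i\notin S^*$. A largest club, if there is one, has profile $S^*$. The profile of any holder is shared by at most $N/2$ peers. So there are at least $y_iN/4$ unordered pairs of peers with different profiles that include a holder.

Each such pair is active in some direction. If only one member holds $i$, that member can upload. If both do, neither is suppressed, and one has a piece the other lacks. Each pair therefore contributes at least $1/N$ to $r$. ∎

For the rest of this subsection assume $\lambda\ge U/(2k)$, and fix a weight $\varphi$ satisfying (5). The letter $C$ denotes constants that depend only on $k,\varphi,\varepsilon,\delta$. Put
$$\bar N=\max(N,\lambda),\qquad \sigma=\sqrt{\lambda\bar N},$$
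so that $\lambda\le\sigma\le\bar N$.

Fix a piece $i$, use the notation of Section III, and write $y=y_i=|x|$. With constants $c_1$ and $K$ to be chosen, define
$$\chi_T=w_T/\bar N,\qquad \omega_T=\varphi_T(\sigma,w)+c_1\chi_T,\qquad \bar\omega=\sup\varphi+c_1,$$
$$\kappa=\min\Big\{\frac{U}{2k(U+1)},\ \frac{U(\bar\omega+1)}{\lambda}\Big\},\qquad u=\frac{U^2}{4k^2(U+1)},$$
$$Y=\sum_Tx_T\omega_T,\qquad Z=K+\kappa\mathbf 1\{n_\emptyset>0\}+Y. \tag{12}$$
Thus $y\le Y\le\bar\omega y$, $\kappa\le1$ and $\kappa\lambda\ge u$. We write $Y_i$ and $Z_i$ when the piece varies.

The term $\chi_T$ handles states in which the one club is not the largest club. The indicator handles states in which the seed has no empty peer to serve.

**Lemma 4.** *Assume one of the following.*

- *(H1) $\lambda\ge2k(U+1)(\bar\omega+1)$.*
- *(H2) $\varphi_T(v)=1$ whenever $w_T=0$.*

*There are $c_1$ and $M_0\ge1$, depending only on $k,\varphi,\varepsilon,\delta$, and $K\ge1$ and $\sigma_0$, depending also on $U$, such that the following hold whenever $\sigma\ge\sigma_0$.*

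*(i) $\bar DZ\le CZ$. In every transition, $|\Delta Z|\le C(1+Z/\sigma)$ and $|\Delta Z|\le Z/2$.*

*(ii) If $N\ge M_0\lambda$ and $i\notin S^*$, then*
$$D\frac1Z\le\frac1Z\left[\Big(2\delta+\frac{CU}{\lambda}\Big)\frac{\lambda+r}{\sigma}-\frac{u/2+\varepsilon Y\lambda/\sigma}{Z}\right].$$

*Proof.* Take $\sigma_0\ge6$ and $K\ge U$. The total transition rate is at most $\lambda+U+r\le C(\lambda+r)\le C\bar N$.

*Step 1: increments.* A transition changes $w$ by at most $2$ in $\ell^1$ norm, $\bar N$ by at most $1$, and $\sigma$ by at most $\sigma/\bar N$. By (4) and Taylor's formula,
$$\Delta\varphi_T=\nabla_w\varphi_T\cdot\Delta w+O\big(|v|^{-2}\mathbf 1\{\Delta w\ne0\}+\bar N^{-1}\big),\qquad|\Delta\chi_T|\le4/\bar N. \tag{13}$$
The vector $w$ changes at rate at most $\lambda+U+|w|\le C|v|$. Hence $\bar D\varphi_T\le C$, $\bar D\chi_T\le C$ and $|\Delta\omega_T|\le C/\sigma$.

Write $\Delta Z=\Delta_1+\Delta_2+\Delta_3$, where
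$$\Delta_1=\kappa\,\Delta\mathbf 1\{n_\emptyset>0\}+\sum_T\omega_T\Delta x_T,\qquad\Delta_2=\sum_Tx_T\Delta\omega_T,\qquad\Delta_3=\sum_T\Delta x_T\Delta\omega_T .$$
Then $|\Delta_1|\le C$, $|\Delta_2|\le Cy/\sigma$ and $|\Delta_3|\le C/\sigma$.

The vector $x$ changes at rate at most $2y+U$. The indicator changes at rate at most $\lambda+U+1$, and $\kappa(\lambda+U+1)\le CU$. So $\bar DZ\le C(y+U)\le CZ$. This proves (i) once $K$ and $\sigma_0$ are large.

From now on assume the hypotheses of (ii). Then $\bar N=N$, $\sigma^2=\lambda N$ and $y\le4r$. If $G$ is the largest club, its members upload nothing. Otherwise $n_G\le N/2$, so $|w|+y\ge N/2$. In both cases $x$ changes at rate at most $U+4y(|w|+y)/N$. Therefore
$$\sum q|\Delta_3|\le\frac C\sigma\Big(U+\frac{y(|w|+y)}N\Big), \tag{14}$$
$$\sum q(\Delta Z)^2\le C\Big(U+\frac{y(|w|+y)}N+\frac{y^2(\lambda+r)}{\sigma^2}\Big). \tag{15}$$

*Step 2: the seed and the indicator.* We claim that their joint contribution to $\sum q\Delta_1$ is at least $u-Uy/N$.

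If $n_\emptyset>0$, the seed serves an empty peer and creates a holder at rate $U/k$. The indicator drops at rate at most $U+1$. The contribution is at least $U/k-\kappa(U+1)\ge U/(2k)\ge u$.

If $n_\emptyset=0$, the indicator contributes $\kappa\lambda$. Under (H1) this equals $U(\bar\omega+1)$, and the seed contributes at least $-U\bar\omega$. The sum is at least $U\ge u$.

Under (H2), suppose the seed serves a holder of type $T$. Then $w_T=0$, since a peer with profile $T$ would have fewer pieces. So $\omega_T=1$, and the upload cannot lower the holder's weight unless it causes a departure. A departure requires every peer to have $k-1$ pieces, and in that case the seed serves holders at rate $Uy/N$. The claim follows from $\kappa\lambda\ge u$.

*Step 3: growth per holder.* The remainder of $\sum q(\Delta_1+\Delta_2)$ equals $\sum_Tx_T\mathcal G_T(\omega)$, where
$$\mathcal G_T(\omega)=\frac{(B_w\omega)_T}N+\mathcal U_T(\omega)+D\omega_T .$$
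The first term accounts for new holders; here we use that holders are not suppressed. The term $\mathcal U_T(\omega)$ is the drift of the weight of one holder of type $T$ due to uploads it receives from peers, with the vector $\omega$ frozen and $\omega_G=0$. The expression $\mathcal G_T$ is linear in $\omega$. Put
$$\mathcal E=\frac{\lambda+r}N+\frac{\lambda+r}{\sigma^2}+\frac U\sigma .$$

Consider $\chi$ first. We have $(B_w\chi)_T/N\ge|w|^2/(m2^mN^2)$ and $D\chi_T\ge-C\mathcal E$. Uploads from other holders contribute at least $-y/N$ to $\mathcal U_T(\chi)$.

Now let $S\subseteq G$ be such that $(S,T\cup\{i\})$ is active. Then $(S,T)$ or $(T,S)$ is active. Indeed, if $(S,T)$ is not, then $S$ is the largest club and $|T|\le|S|<|T|+1$. So $T\ne S$ and $|T|=|S|$, which makes $(T,S)$ active.

Summing over such $S$ gives $w_T\sum_Sn_S/N\le r$. Hence $\mathcal U_T(\chi)\ge-(y+r)/N$, and
$$\mathcal G_T(\chi)\ge\frac{|w|^2}{m2^mN^2}-C\mathcal E. \tag{16}$$

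Next consider $\varphi$, and suppose $G$ is the largest club. Young peers are then not suppressed. Their uploads contribute exactly $(A_w\varphi)_T/N$ to $\mathcal U_T(\varphi)$, and uploads from holders contribute at least $-Cy/N$.

Arrivals and uploads among young peers give $w$ the drift $(\sigma^2e_\emptyset+wA_w)/N$. The other changes of $w$ occur at rate at most $U+y|w|/N$, so they contribute at least $-C(U/\sigma+y/N)$ to $D\varphi_T$. By (13), $\mathcal G_T(\varphi)\ge(\mathcal L\varphi)_T/N-C\mathcal E$. Since $J/N\le r$, (5) gives
$$\mathcal G_T(\varphi)\ge\Big(\frac{\varepsilon|v|}N-\delta\frac{\lambda+r}\sigma\Big)\varphi_T-C\mathcal E. \tag{17}$$

Suppose instead that $G$ is not the largest club. By Step 1, $\mathcal G_T(\varphi)\ge-C$. Also $|v|\le2N$ and
$$1\le\frac{4(|w|+y)^2}{N^2}\le\frac{8|w|^2}{N^2}+\frac{8y}N .$$
Hence
$$\mathcal G_T(\varphi)\ge\frac{\varepsilon|v|}N\varphi_T-C_*\Big(\frac{|w|^2}{N^2}+\frac yN\Big),$$
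where $C_*$ does not depend on $c_1$. Choose $c_1=m2^mC_*$. By (16), in both cases $\mathcal G_T(\omega)$ is at least the right side of (17), with a larger $C$.

*Step 4: summation.* We have $|v|/N=\lambda/\sigma+|w|/N$ and
$$\sum_Tx_T\varphi_T\ge\max\big(y,\ Y-c_1y|w|/N\big).$$
Take $M_0\ge4c_1^2$, so that $c_1\lambda/\sigma\le1/2$. Then
$$\sum_Tx_T\mathcal G_T(\omega)\ge\frac{\varepsilon\lambda}\sigma Y+\frac{\varepsilon y|w|}{2N}-\delta\frac{\lambda+r}\sigma Y-Cy\mathcal E .$$

Since $|\Delta Z|\le Z/2$,
$$-Z^2D\frac1Z\ge DZ-\frac2Z\sum q(\Delta Z)^2 .$$
Combine this with Step 2, (14) and (15), and use $Z\ge\max(K,y)$ and $y\le4r$. We obtain
$$-Z^2D\frac1Z\ge u+\frac{\varepsilon\lambda}\sigma Y+\frac{\varepsilon y|w|}{2N}-Z\Big(\delta\frac{\lambda+r}\sigma+C\mathcal E\Big)-C\Big(\frac1K+\frac1\sigma\Big)\Big(U+\frac{y|w|}N\Big).$$
For large $K$ and $\sigma_0$, the last product is at most $u/2+\varepsilon y|w|/(2N)$. Moreover,
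$$\mathcal E\le\Big(\frac1{\sqrt{M_0}}+\frac1{\sigma_0}+\frac U\lambda\Big)\frac{\lambda+r}\sigma .$$
Enlarging $M_0$ and $\sigma_0$ gives (ii). ∎

### D. Proof of the Main Theorem

We first derive an inequality used in Cases 1 and 2 below. Assume the setting of Lemma 4, with the same weight for each piece after relabeling. Let $f$ and $\Gamma$ be as in (2), and put $H_i=L\lambda/Z_i$. Suppose that $\sigma\ge\max(\sigma_0,\theta k)$ and that, with the constant of Lemma 4(ii),
$$2\delta+CU/\lambda\le\theta/(8k). \tag{18}$$

We have $\bar N\le\lambda+R\le(k+1)\bar N$. An arrival therefore raises $\sqrt{1+R/\lambda}$ by at most $k/(2\sigma)$. An upload lowers it by an amount between $1/(2k\sigma)$ and $1/\sigma$. Hence
$$Df\le\frac{\theta f}\sigma\Big(k\lambda-\frac r{4k}\Big),\qquad|\Delta f|\le\frac{\theta k}\sigma f. \tag{19}$$

By Lemma 4(i), a transition multiplies each $H_i$, and hence $\Gamma$, by a factor in $[2/3,2]$. Moreover,
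$$\bar DH_i\le CH_i,\qquad\bar D\Gamma\le C\Gamma,\qquad\bar D(\Gamma^2)\le C\Gamma^2. \tag{20}$$

For $i\in S^*$ we have $y_i\ge N/2^k$, so $H_i\le2^kL\lambda/N$. For $i\notin S^*$ we use Lemma 4(ii). The identity
$$D(f\Gamma)=\Gamma Df+fD\Gamma+\sum q\,\Delta f\,\Delta\Gamma$$
then gives, for $N\ge M_0\lambda$,
$$\frac{D(f\Gamma)}{f\Gamma}\le\frac\theta\sigma\Big((k+1)\lambda+C-\frac r{8k}\Big)+\frac{CL\lambda}N-\sum_{i\notin S^*}\frac{H_i}\Gamma\cdot\frac{u/2+\varepsilon Y_i\lambda/\sigma}{Z_i}. \tag{21}$$
The last sum is nonempty, because $S^*\ne[k]$.

**Case 1: $\lambda\ge\lambda_0$.**

Take $\varepsilon$ from Lemma 2(a). Put $\theta=\varepsilon/(24k)$ and $\delta=\theta/(24k)$, and take the corresponding weight. Put $L=129k^2\bar\omega$.

In this case $C$, $c$, $M_0$, $c_2$ and $c_3$ depend only on $k$. The threshold $\lambda_0=\lambda_0(k,U)$ will be enlarged finitely many times. For large $\lambda_0$, conditions (H1) and (18) hold, $U\le\lambda/16$, and $\sigma\ge\lambda\ge\max(\sigma_0,\theta k)$ in every state.

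Let $M_1=(2\varepsilon(K+1)/u)^2$. Call a state *exceptional* if $N\le M_1\lambda$ and $\min_iy_i\le K+1$.

**Case 1.1: $N\ge M_0\lambda$ and the state is not exceptional.**

Either $Y_i\ge K+1$ for all $i$, or $\varepsilon(K+1)\lambda/\sigma\le u/2$. Since $Z_i\le Y_i+K+1$, both alternatives give
$$\frac{u/2+\varepsilon Y_i\lambda/\sigma}{Z_i}\ge\frac{\varepsilon\lambda}{2\sigma}.$$
Enlarge $M_0$ so that $CL\lambda/N\le\theta\lambda/\sigma$ and $\sum_{i\in S^*}H_i\le1$. For $\lambda_0$ large, (21) becomes
$$\frac{D(f\Gamma)}{f\Gamma}\le\frac\theta\sigma\Big(3k\lambda-\frac r{8k}\Big)-\frac{12k\theta\lambda}\sigma\sum_{i\notin S^*}\frac{H_i}\Gamma .$$

If $r\ge32k^2\lambda$, the right side is at most $-k\theta\lambda/\sigma$.

If $r<32k^2\lambda$, Lemma 3 gives $Z_i\le K+1+128k^2\bar\omega\lambda\le L\lambda$ for $i\notin S^*$ and $\lambda_0$ large. Then $H_i\ge1$ for these $i$, so the last sum is at least $1/3$. In both situations,
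$$D(f\Gamma)\le-k\theta(\lambda/\sigma)f\Gamma. \tag{22}$$

**Case 1.2: all other states.**

By (19) and (20), $D(f\Gamma)\le C\sqrt{\bar N/\lambda}\,f\Gamma$ everywhere. So for every $M$ there is $C(M)$, depending only on $k$ and $M$, such that
$$D(f\Gamma)+k\theta(\lambda/\sigma)f\Gamma\le C(M)\,\Gamma\qquad\text{whenever }N\le M\lambda. \tag{23}$$
We absorb the right side using $g\Gamma^2$. For $\lambda\ge c_2$, (20) gives
$$D(g\Gamma^2)\le g\Gamma^2\Big(-\frac{c_2}2+\frac{2c_2d}\lambda+C'\Big),$$
where $C'$ depends only on $k$ and not on $c_2$. Choose $c_2=4(C'+1)$.

If $\min_iy_i\le\lambda/32$, then $d\le\lambda/8$ by Lemma 3, and the bracket is at most $-1$. Otherwise $\Gamma\le1+32kL$, while $gd/\lambda\le g(1+N/\lambda)\le C$. Thus in every state,
$$D(g\Gamma^2)\le-g\Gamma^2+C. \tag{24}$$

Choose $c_3=C(M_0)e^{c_2M_0}$. Then $c_3g\Gamma^2\ge C(M_0)\Gamma$ when $N<M_0\lambda$. In an exceptional state,
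$$g\Gamma\ge\frac{e^{-c_2M_1}L\lambda}{(K+1)(\bar\omega+1)},$$
so $c_3g\Gamma^2\ge C(M_1)\Gamma$ for $\lambda_0$ large.

**Completion of Case 1.**

By (22)–(24), the function $V$ in (1) satisfies $DV\le C-k\theta(\lambda/\sigma)f\Gamma$ in every state. Since $f\ge e^{\theta\sigma/\lambda}$, we have $(\lambda/\sigma)f\ge\theta\sqrt f/2$. Also $V\le(1+c_3)f\Gamma^2$. Therefore
$$DV\le C-c\sqrt V,\qquad\sqrt V\ge\sqrt f\ge\frac{\theta^2N}{8\lambda}. \tag{25}$$
The Foster–Lyapunov Proposition gives positive recurrence and $\mathbb E[N]\le C\lambda$.

The stationary mean of $R$ is finite, so its mean drift is zero. This gives
$$k\lambda=\mathbb E[r]+U\,\mathbb P(N>0)\le\mathbb E[N]+U,$$
which is the lower bound in (b).

It remains to prove the probability estimate. By (25), there is $b\ge1$, depending only on $k$, such that $DV\le-1$ on $\{V\ge b\}$. A transition multiplies $f$ and $g$ by at least $1/e$, and $\Gamma$ by at least $2/3$. It therefore multiplies $V$ by at least $1/10$.

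On $\{V\le10(b+2)\}$, both $f$ and $\Gamma$ are bounded, so $N\le C\lambda$ and $Z_i\ge\lambda/C$ for all $i$. On this set the total transition rate is at most $C\lambda$. By Lemma 4(i) and (19), every transition from this set has $|\Delta V|\le C/\lambda$.

For $\alpha>0$, define $\Phi$ by $\Phi(0)=0$ and
$$\Phi'(t)=\exp\big(\alpha\lambda(\min(t,b+2)-b)\big).$$
On $\{V\le10(b+2)\}$, Taylor's formula gives
$$D\Phi(V)\le\Phi'(V)\big(DV+C\alpha e^{C\alpha}\big)\le\Phi'(V)\big(DV+\tfrac12\big)$$
for a small enough $\alpha=\alpha(k)$. Outside this set, $\Phi$ is affine on the range of values reachable in one transition, so $D\Phi(V)=\Phi'(V)\,DV$.

Since $\Phi'\le1$ on $[0,b]$ and $DV\le C$, we obtain in every state
$$D\Phi(V)\le C-\tfrac12\Phi'(V)\mathbf 1\{V\ge b\}.$$
The moment bound now gives $\mathbb P(V\ge b+2)\le Ce^{-2\alpha\lambda}\le e^{-\alpha\lambda}$ for $\lambda_0$ large.

On $\{V<b+2\}$ we have $N\le C\lambda$ and, again for $\lambda_0$ large,
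$$y_i\ge\frac{Z_i-K-1}{\bar\omega}\ge\frac\lambda C\qquad\text{for every }i.$$
This proves (b).

**Case 2: $U/(2k)\le\lambda<\lambda_0$.**

Use the weight of Lemma 2(b), which satisfies (H2). Take $L=1$, and choose $\theta$ so that (18) holds; this is possible because $U/\lambda\le2k$. In this case constants may depend on $k$ and $U$, but not on $\lambda$. Note that $\Gamma\le C$, and that $\sigma\to\infty$ as $N\to\infty$, uniformly in $\lambda$.

For large $N$, (21) gives
$$\frac{D(f\Gamma)}{f\Gamma}\le\frac1\sigma\Big(C-\frac{\theta r}{8k}\Big)-c\sum_{i\notin S^*}\frac1{Z_i^2}.$$
If $r$ exceeds a suitable constant, the right side is at most $-1/\sigma$. Otherwise Lemma 3 bounds $Z_i$ by a constant for $i\notin S^*$. The right side is then again at most $-1/\sigma$ for large $N$.

Hence $D(f\Gamma)\le-f/\sigma\le-N$ for all $N\ge N_0$, where $N_0$ does not depend on $\lambda$. For $N<N_0$ the drift is bounded uniformly in $\lambda$. So $D(f\Gamma)\le C-N$ in every state. The chain is positive recurrent, and $\mathrm{Soj}(\lambda)\le C/\lambda\le2kC/U$.

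**Case 3: $\lambda<U/(2k)$.**

An arrival raises $R$ by $k$, and every upload lowers it by $1$. Counting only the seed's uploads,
$$D\big(R(R+1)\big)\le\lambda(2kR+k^2+k)-2UR\le\lambda k(k+1)-UR .$$
The chain is positive recurrent, and $\mathrm{Soj}(\lambda)\le\mathbb E[R]/\lambda\le k(k+1)/U$.

Cases 1–3 cover every $\lambda>0$, which proves (a). Restoring the time unit $1/\mu$ completes the proof of the Main Theorem. ∎
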